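# Near-optimal training of a single quantum neuron in polynomial time under an exposure budget

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The multiple-slit quantum neuron of Ezhov, Khromov and Berman receives its inputs as refractive indices and returns the probability of detecting a photon. We study it under the two-dimensional Helmholtz equation, with all reflections kept, and measure its weights by the *exposure*, the field intensity integrated over the input media. We give an algorithm that takes a training set, an exposure budget $T$ and an accuracy $\varepsilon$, and computes the barriers and slits in time polynomial in the size of the data, $T$ and $1/\varepsilon$. Up to $\varepsilon$ in error and in exposure on the training set, the result is as good as every lossless scatterer within the budget, of any shape and size. We also find the logarithm of the fat-shattering dimension at a given exposure, up to a constant factor. On Boolean inputs, neurons of polynomial size and stored energy have exactly the power of polynomial-size quantum branching programs. The algorithm chooses the dimensions of the device and the number of barriers. Its input layers are thin and its barriers mostly open. If the barriers are perfectly opaque, the strips between the slits are exponentially thin.

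## I. Introduction

A linear optical system responds nonlinearly to its own refractive indices. Ezhov, Khromov and Berman [1] used this fact to propose a neuron made of one photon and a sequence of slitted barriers. They asked for quantum counterparts of three properties of multilayer perceptrons:

1. approximation of arbitrary continuous functions;
2. efficient training;
3. a capacity bound that guarantees generalization.

They proved the first for a simplified waveguide model. They trained by simulated annealing, and observed numerically that small differences of optical path generalize well.

The same encoding is now studied under the name of structural nonlinearity [2]. Savinson et al. [3] prove a universality criterion and name generalization and efficient training as remaining problems. Rahman, Shen and Ozcan [4] bound the generalization error for finite classes of phase-quantized diffractive processors. Shim et al. [5] bound the performance of tunable scatterers in a fixed region by semidefinite relaxations, with no guarantee that a device attains the bound.

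Here we prove the second and third properties under the two-dimensional wave equation, for neurons whose size is left free and whose exposure is bounded. The attainable outputs are described exactly by a semidefinite program (Theorem 1). The main result is that a geometry within $\varepsilon$ of the global optimum, taken over all lossless scatterers, can be computed in polynomial time (Theorem 2). We then determine which Boolean functions one neuron computes with polynomial resources (Theorem 3). Finally, the exposure controls generalization whatever the number of slits (Theorem 4), as the size of the weights does for perceptrons [6].

The algebra we use is known. Passing from an identity between Gram matrices to a unitary operator is Agler's realization argument [7]. In quantum query complexity it gives the adversary bound [8], and exposure corresponds to the Las Vegas complexity of Belovs and Yolcu [9], whose iteration we use in Section VI. See [10] for applications to quantum signal processing, and [11] for an earlier link between scattering and query algorithms.

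These works allow arbitrary unitary operations and repeated access to the input. Our main task is to reach the same optimum with slits alone, with each input present once as a homogeneous layer, and at polynomial size. For this we use Bragg gratings, employed in [12] for forward-propagating waves, and the capacity method of Cioranescu and Murat [13].

## II. Wave model

Inner products are antilinear in the first argument. The letters $C,c$ denote positive constants. The unit of length is $\lambda/2\pi$, and the input is $x\in[-1,1]^d$.

The field obeys
$$\nabla^2u+n^2u=0 \tag{1}$$
in the guide $z\in\mathbf R$, $0<r<R$, and vanishes on the walls. We assume that $R>\pi$ is not a multiple of $\pi$.

A *scatterer* lies in $0<z<L$. It has disjoint measurable input regions $\Omega_1,\dots,\Omega_d$, with $n^2=2+x_j$ in $\Omega_j$. Elsewhere $n^2$ is any bounded real function independent of $x$, equal to 1 outside the scatterer. There may also be obstacles on which $u=0$, and finitely many barriers.

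A *barrier* of strength $g\in(0,\infty]$ is a cross-section with finitely many slits. On the remaining *strips*, $u$ is continuous and $\partial_zu$ jumps by $gu$. If $g=\infty$, then $u=0$ on the strips.

A *multiple-slit neuron* is a scatterer in which each $\Omega_j$ is one layer $z_j<z<z_j+h$, the index is 1 elsewhere, and the only obstacles are barriers of a single strength $g$. We fix $g\in(0,\infty]$ once and for all, and constants may depend on it.

The transverse modes are $\varphi_m=\sqrt{2/R}\,\sin\alpha_mr$, where $\alpha_m=\pi m/R$. Those with $\alpha_m<1$ propagate. Their waves of unit flux are $k_m^{-1/2}e^{\pm ik_mz}\varphi_m$, where $k_m^2=1-\alpha_m^2$. A unit wave in the first mode arrives from the left. Let $\psi_x^0$ and $\psi_x^1$ be the vectors of reflected and transmitted amplitudes. The *output* and the *exposure* are
$$p(x)=\|\psi^1_x\|^2,\qquad \tau(x)=\frac12\sum_j\int_{\Omega_j}|u_x|^2. \tag{2}$$

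The output is a true probability, with no normalizing factor. A ray that travels a distance $l_j$ in medium $j$ contributes $l_j/2n_j$ to $\tau$, and $l_j$ is the synaptic weight of [1]. So $\tau$ plays the role of a mean total weight. We call $\int_{0<z<L}|u_x|^2$ the *stored energy*.

A solution $u_x\in H^1_{\rm loc}$ exists by the Fredholm alternative, since flux conservation forces solutions of the homogeneous problem to have no propagating part. If it is not unique, any choice is allowed. Our estimates hold for every choice.

Put $\psi_x=\psi_x^0\oplus\psi_x^1$, $v_{x,j}=u_x|_{\Omega_j}/\sqrt2$ and $v_x=\bigoplus_jv_{x,j}$. Then $\|v_x\|^2=\tau(x)$.

***Lemma 1***: For every scatterer and all inputs $x,x'$,
$$\langle\psi_x,\psi_{x'}\rangle=1+i\sum_j(x_j'-x_j)\langle v_{x,j},v_{x',j}\rangle. \tag{3}$$

***Proof***: The integral $\int(\bar u_x\partial_zu_{x'}-u_{x'}\partial_z\bar u_x)\,dr$ equals $2i(1-\langle\psi^0_x,\psi^0_{x'}\rangle)$ at $z=0$ and $2i\langle\psi^1_x,\psi^1_{x'}\rangle$ at $z=L$. By Green's formula its increment is $\sum_j(x_j-x_j')\int_{\Omega_j}\bar u_xu_{x'}$. All other terms cancel, because their coefficients are real and independent of the input. ∎

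Let $X$ multiply the $j$-th summand of $v_x$ by $x_j$, and let $e$ be a unit vector in the space of $\psi^0$. Identity (3) says that the two families
$$a_x=e\oplus\frac{(I+iX)v_x}{\sqrt2},\qquad b_x=\psi_x\oplus\frac{(I-iX)v_x}{\sqrt2} \tag{4}$$
have the same Gram matrix. We use this notation for abstract vectors $\psi_x,v_x$ as well.

## III. Resonator model

A *network* of size $(M,A)$ consists of:

- a real symmetric $M\times M$ matrix $W$ with $\|W\|\le A$;
- coordinate projections $\Pi_1,\dots,\Pi_d$ with orthogonal ranges;
- diagonal matrices $D_0,D_1$ with diagonal entries in $[1/A,1]$;
- a unit vector $e\in\mathbf C^M$.

Put $\Pi=\sum_j\Pi_j$, $X=\sum_jx_j\Pi_j$ and $\Gamma=D_0^2+D_1^2$. The state $w=w(x)$ obeys the usual equation of coupled resonators:
$$(W+X+i\Gamma)w=2iD_0e,\qquad p_{\rm net}=\|D_1w\|^2,\qquad \tau_{\rm net}=\tfrac12\|\Pi w\|^2. \tag{5}$$
Taking imaginary parts of the quadratic form shows that $\|(W+X+i\Gamma)^{-1}\|\le\|\Gamma^{-1}\|\le A^2$.

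***Lemma 2***: Let $T\ge0$, $0<\varepsilon\le1$, $\eta=\varepsilon^2/(100(T+1))$ and $\delta=c\eta^4$, with $c$ sufficiently small. Let $\psi_x,v_x$, for $x\in E\subset[-1,1]^d$, lie in spaces of total dimension $M$. Suppose that $\|v_x\|^2\le T$ and $\|Ua_x-b_x\|\le\delta$ on $E$, with $U$ unitary. From $U$ one can compute, in time polynomial in $M$ and $1/\delta$, a network of size $(2M,CM/\delta)$ such that
$$\big|p_{\rm net}(x)-\|\psi_x^1\|^2\big|\le\varepsilon,\qquad\tau_{\rm net}(x)\le T+\varepsilon\qquad(x\in E).$$
Moreover $\Gamma\ge\eta I$, and $\tau_{\rm net}\le1/(2\eta)$ on the whole cube.

***Proof***: Choose $\phi\in[0,\delta]$ so that the spectrum of $U'=e^{i\phi}U$ is at distance at least $\delta/(CM)$ from $-1$. Then
$$W=i(I-U')(I+U')^{-1}$$
is Hermitian, with norm $O(M/\delta)$. Let $P_0,P_1,\Pi_j$ project onto the spaces of $\psi^0,\psi^1,v_{x,j}$, and put $P=P_0+P_1$. Set
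$$D_0^2=P_0+\eta\Pi+\delta P_1,\qquad D_1^2=P_1+\delta(I-P_1).$$
Then $\Gamma=P+\eta\Pi+\delta I$ and $D_0e=e$.

For $x\in E$ put $\tilde w=(I+U')a_x$. Since $\|a_x\|^2\le T+1$, we have
$$\tilde w=(e+\psi_x)\oplus\sqrt2\,v_x+O(c\eta^3),\qquad W\tilde w=i(e-\psi_x)\oplus(-\sqrt2\,Xv_x)+O(c\eta^3).$$
So $w'=w-\tilde w$ satisfies $(W+X+i\Gamma)w'=-i\eta\Pi\tilde w+O(c\eta^3)$, and $\|w'\|=O(1/\eta)$. Pair this equation with $w'$ and take imaginary parts:
$$\|Pw'\|^2+\eta\|\Pi w'\|^2+\eta\operatorname{Re}\langle w',\Pi\tilde w\rangle\le O(c\eta^2).$$
Expanding $\|\Pi(\tilde w+w')\|^2$ now gives
$$2\|Pw'\|^2+\eta\|\Pi w\|^2\le\eta\|\Pi\tilde w\|^2+O(c\eta^2)\le2\eta T+\eta^2 .$$
Hence $\tau_{\rm net}\le T+\eta$ and $\|Pw'\|\le\varepsilon/10$. Since $p_{\rm net}=\|P_1w\|^2+O(\delta/\eta^2)$, both claims on $E$ follow. For any $x$, pairing (5) with $w$ gives $\|Pw-e\|^2+\eta\|\Pi w\|^2\le1$, which is the bound on the cube.

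To make $W$ real, replace it by
$$\begin{pmatrix}\operatorname{Re}W&-\operatorname{Im}W\\ \operatorname{Im}W&\operatorname{Re}W\end{pmatrix},$$
double the diagonal matrices, and replace $e$ by $(e,-ie)/\sqrt2$. The new state is $(w,-iw)/\sqrt2$, so $p_{\rm net}$ and $\tau_{\rm net}$ are unchanged. ∎

## IV. Multi-barrier multiple-slit model

We now reproduce any network, together with its exposure, by a multiple-slit neuron. Each resonator will be one transverse mode.

Take $R=\pi(M+\frac12)$, so that exactly $M$ modes propagate. Then $1-\alpha_M^2$ and $\alpha_{M+1}^2-1$ are at least $1/(2M)$. Barriers can only imitate a positive potential, so we expand about a small constant potential $s\le1/(4M)$. Put
$$\beta_m=(1-s-\alpha_m^2)^{1/2}\ge(4M)^{-1/2},\qquad\beta=\operatorname{diag}(\beta_1,\dots,\beta_M).$$
Define $\Phi(z,r)\in\mathbf R^{2M}$ by
$$\Phi^Ty=\sum_{m=1}^M\beta_m^{-1/2}\,(y_m\cos\beta_mz+y_{M+m}\sin\beta_mz)\,\varphi_m(r).$$
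For a function $\rho(z,r)$ write $H_\rho(z)=\int_0^R\rho\,\Phi\Phi^Tdr$.

***Lemma 3***: There is a number $B\le CM^C$, independent of $s$, with the following property. For every real symmetric $2M\times2M$ matrix $Q$ with $\|Q\|\le1$, there is an explicit real trigonometric sum $\rho$ such that $|\rho|+|\nabla\rho|\le B$ and
$$\Big\|\int_{z'}^{z''}(H_\rho-Q)\,dz\Big\|\le B\quad\text{for all }z',z''.$$

***Proof***: For real $y$ put $c_{\pm m}=(y_m\mp iy_{M+m})/(2\sqrt{\beta_m})$, $\beta_{-m}=-\beta_m$ and $\alpha_{-m}=\alpha_m$. Then
$$\Phi^Ty=\sqrt{2/R}\sum_{0<|m|\le M}c_me^{i\beta_mz}\sin\alpha_mr .$$
The form $y^TQy$ is a combination of the products $c_mc_l$ with bounded coefficients. It suffices to produce each product, add the results, and take real parts.

Take $\rho=e^{-i(\beta_m+\beta_l)z}\cos(\alpha_m+\alpha_l)r$, and expand $\int\rho\,(\Phi^Ty)^2dr$. By orthogonality of the cosines, the term with $c_{m'}c_{l'}$ survives only if $\pm\alpha_{m'}\pm\alpha_{l'}=\alpha_m+\alpha_l$ for some signs. Its frequency in $z$ is $\omega=\beta_{m'}+\beta_{l'}-\beta_m-\beta_l$.

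The points $(\beta_m,\pm\alpha_m)$ lie on a circle of radius $\sqrt{1-s}$ and are at least $1/(2M)$ apart. Two points of this circle are recovered from their sum $\sigma\ne0$ as
$$\sigma/2\pm\big(1-s-|\sigma|^2/4\big)^{1/2}\,\sigma^\perp/|\sigma| .$$
Compare the pair $(\beta_{m'},\pm\alpha_{m'}),(\beta_{l'},\pm\alpha_{l'})$ with the pair $(\beta_m,\alpha_m),(\beta_l,\alpha_l)$. Their sums have length at least $1/M$ and differ by $(\omega,0)$. So the pairs differ by $O(\sqrt{|\omega|}+M|\omega|)$. Either they coincide, or $|\omega|\ge cM^{-2}$.

The coinciding terms add up to $-c_mc_l$ if $m\ne l$, and to $-c_m^2/2$ if $m=l$. For every other term, the integral of $e^{i\omega z}$ over any interval is $O(M^2)$. ∎

***Lemma 4***: Given a network of size $(M,A)$ and $0<\varepsilon\le1$, one can compute a multiple-slit neuron with
$$|p-p_{\rm net}|\le\varepsilon,\qquad|\tau-\tau_{\rm net}|\le\varepsilon\quad\text{on }[-1,1]^d .$$
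The running time, length, width, number of slits and stored energy are polynomial in $\mathcal N=2MdA/\varepsilon$. For $g<\infty$ all feature sizes are at least $\mathcal N^{-C}$. For $g=\infty$ the strips are exponentially thin, and their widths are output as logarithms.

***Proof***: We choose the layer thickness $h$, a cell size $\Delta$, and $s$, in this order. Each is a sufficiently high fixed power of $1/\mathcal N$. The symbol $O^*$ hides a fixed power of $\mathcal N/h$, which does not depend on $\Delta$ or $s$.

*Step 1: the transfer matrices.* We use the real symplectic matrices
$$J=\begin{pmatrix}0&-I\\I&0\end{pmatrix},\quad\Lambda(K)=\begin{pmatrix}I&0\\-K&I\end{pmatrix},\quad S(D)=\begin{pmatrix}D&0\\0&D^{-1}\end{pmatrix},\quad\Theta(z)=\begin{pmatrix}\cos\beta z&\sin\beta z\\-\sin\beta z&\cos\beta z\end{pmatrix},$$
where $K$ is symmetric and $D$ is diagonal. Choose a unitary $U_0$ that maps the first basis vector $e_1$ to $e$. With $z_j$ the position of layer $j$, put
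$$U_e=\begin{pmatrix}\operatorname{Re}U_0&\operatorname{Im}U_0\\-\operatorname{Im}U_0&\operatorname{Re}U_0\end{pmatrix},\qquad F_j=\Theta(z_j)^{-1}S\big(\beta^{1/2}(I+\Pi_j/h)^{1/2}\big).$$
The matrix $F_j$ magnifies the modes of $\Pi_j$ inside layer $j$. The $d+1$ stretches of barriers before, between and after the layers will realize
$$C_0=F_1\Lambda(W-\Pi)S(D_0)^{-1}U_e,\qquad C_j=F_{j+1}F_j^{-1}\ \ (0<j<d),\qquad C_d=S(D_1)F_d^{-1}.$$

These matrices have norm $O^*(1)$. By polar decomposition, $C_j=e^{JQ'}e^{JQ''}$ with $Q',Q''$ symmetric, where the first factor is orthogonal and the second is positive. Here $\|Q'\|\le\pi$ and $\|Q''\|=\log\|C_j\|$. So $C_j$ is a product of $n_0=O(\log\mathcal N)$ factors $e^{JQ}$ with $\|Q\|\le1$, and every product of consecutive factors is $O^*(1)$. The number $n_0$ can be fixed before $s$ and the $z_j$.

*Step 2: the geometry.* Each stretch consists of $n_0$ sections of length $\ell=2B/s$, one for each factor, in the order in which the factors act. Leave an empty gap of length $s^{-1/2}$ on both sides of every layer. This fixes the $z_j$ and $L$.

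On the section for $e^{JQ}$ put $V=s+\rho/\ell$, with $\rho$ from Lemma 3. Then $s/2\le V\le3s/2$ there. Put $V=0$ elsewhere. Note that $\int V=O^*(1)$.

Cut each section into a grid of cells with sides between $\Delta/2$ and $\Delta$. Let $\mu_\nu\le2s$ be the integral of $V$ over cell $\nu$. Place one barrier through the centres of each column of cells. It has one strip at the centre of each cell, of width
$$\mu_\nu/g\quad(g<\infty),\qquad\tfrac12\Delta\,e^{-2\pi/\mu_\nu}\quad(g=\infty).$$
This defines the neuron.

For $g=\infty$ we need the capacitary potential of a strip,
$$\omega_\nu=\frac{\mu_\nu}{2\pi}\log_+\frac{\Delta}{4\varrho}.$$
Here $\varrho$ is the sum of the semi-axes of the ellipse through the given point whose foci are the ends of the strip. The function $\omega_\nu$ equals 1 on the strip, vanishes outside the ellipse $\mathcal C_\nu=\{\varrho=\Delta/4\}$, and is harmonic in between. There $|\nabla\omega_\nu|=\mu_\nu/(2\pi\sqrt{d_1d_2})$, where $d_1,d_2$ are the distances to the foci. Hence
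$$\int_{\mathcal C_\nu}|\nabla\omega_\nu|=\mu_\nu,\quad\|\omega_\nu\|_{H^1}^2=O(\mu_\nu),\quad\|\omega_\nu\|_{W^{1,1}}=O(\Delta\mu_\nu),\quad\|\omega_\nu\|_{W^{1,4/3}}=O(\mu_\nu). \tag{6}$$

*Step 3: the evanescent field.* Fix $x$ and a solution $u$. Write $u=u^p+u^e$, where $u^p$ is the projection onto the first $M$ modes. On $[0,L]$ define $y(z)\in\mathbf C^{2M}$ by
$$u^p=\Phi^Ty,\qquad\partial_zu^p=(\partial_z\Phi)^Ty,$$
and put $Y=\sup\|y\|$. Both $u^p$ and $\nabla u^p$ are $O^*(Y)$.

Let $\mathcal E(u,v)=\int(\nabla\bar u\cdot\nabla v-n^2\bar uv)$. A function $v\in H_0^1$ made of evanescent modes satisfies
$$\|\nabla v\|^2\ge\Big(1+\frac1{2M}\Big)\|v\|^2,\qquad\int_{\Omega_j}|v|^2\le h\|v\|_{H^1}^2.$$
Since $dMh$ is small, $\mathcal E(v,v)\ge\|v\|^2_{H^1}/(10M)$. Also $\mathcal E(u^p,v)=0$, because $n$ depends only on $z$.

For $g<\infty$, test the equation with $u^e$:
$$\mathcal E(u^e,u^e)=-g\int_{\rm strips}\overline{(u^p+u^e)}\,u^e\le\frac g4\int_{\rm strips}|u^p|^2=O^*(Y^2).$$
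For $g=\infty$, test it with $u^e+\sum_\nu\omega_\nu u^p$, which vanishes on the strips. By (6),
$$\mathcal E(u^e,u^e)=-\mathcal E\Big(u^e+u^p,\sum_\nu\omega_\nu u^p\Big)=O^*\big(Y\|u^e\|_{H^1}+Y^2\big).$$
In both cases
$$\|u^e\|_{H^1}=O^*(Y). \tag{7}$$

Let $\chi(z)$ equal 1 on a layer and decrease linearly to 0 across the two adjacent gaps. Testing with $\chi^2u^e$ gives $\mathcal E(\chi u^e,\chi u^e)=\int\chi'^2|u^e|^2$. Therefore
$$\int_{\Omega_j}|u^e|^2=O^*(sY^2). \tag{8}$$

*Step 4: the barriers act as the potential $V$.* The distribution $\nabla^2u+n^2u$ is supported on the strips. Let $q_\nu\in\mathbf C^{2M}$ be its part on strip $\nu$, applied to $\Phi$. By variation of constants, $y$ jumps by $J\sum q_\nu$ at a barrier, where the sum runs over its strips. Between barriers,
$$y'=-(n^2-1+s)JH_1y,\qquad H_1=\Theta^T\operatorname{diag}(\beta^{-1},0)\,\Theta. \tag{9}$$
We claim that
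$$q_\nu=\int_{\text{cell }\nu}V\Phi u^p+O^*\Big(\Delta\mu_\nu Y+\Delta^{-1}\mu_\nu^{3/4}\|u^e\|_{H^1(\text{cell }\nu)}\Big). \tag{10}$$

For $g<\infty$ we have $q_\nu=g\int_{\rm strip}\Phi u$. The function $\Phi u^p$ has Lipschitz constant $O^*(Y)$, which accounts for the first error term. The second comes from Hölder's inequality and the trace embedding of $H^1$ of the cell into $L^4$ of its midline.

For $g=\infty$, we may apply the distribution to $\omega_\nu\Phi$ instead. Integrate by parts, using $u=0$ on the strip and $\nabla^2\Phi+\Phi=s\Phi$:
$$q_\nu=\int_{\mathcal C_\nu}u\,\Phi\,|\nabla\omega_\nu|+2\int u\,\nabla\omega_\nu\cdot\nabla\Phi+s\int u\,\omega_\nu\Phi .$$
The part with $u^p$ is handled by the same Lipschitz bound and (6). For the part with $u^e$, use $|\nabla\omega_\nu|=O(\mu_\nu/\Delta)$ on the nearly circular curve $\mathcal C_\nu$, the trace inequality on that curve, and (6) with the embedding $H^1\subset L^4$. This proves (10).

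Put $\theta=\Delta+s^{1/4}/\Delta$. Sum (10) over the cells, using the Cauchy–Schwarz inequality, (7) and $\sum_\nu\mu_\nu^{3/2}=O^*(s^{1/2})$. On a section that starts at $z'$ we obtain
$$y(z)=\tilde y(z)+O^*(\theta Y),\qquad\tilde y(z):=y(z')+\ell^{-1}J\int_{z'}^zH_\rho\,y .$$
The function $\tilde y$ has derivative $O^*(Y/\ell)$. So integration by parts and Lemma 3 give $\int(H_\rho-Q)\tilde y=O^*(Y)$. It follows that
$$y(z)=y(z')+\ell^{-1}JQ\int_{z'}^zy+O^*(\theta Y).$$
Since $\|Q\|\le1$, Gronwall's inequality yields
$$y(z)=e^{JQ(z-z')/\ell}\,y(z')+O^*(\theta Y). \tag{11}$$
By (9), $y$ changes by $O^*(s^{1/2}Y)$ across a gap. Thus stretch $j$ with its gaps multiplies $y$ by $C_j$, up to an error $O^*(\theta Y)$.

*Step 5: the layers.* By (9), and since $s\le h$, the transfer matrix of layer $j$ is
$$L_j=\Theta(z_j)^{-1}\Lambda\big((1+x_j)h\beta^{-1}\big)\Theta(z_j)+O(Mh^2).$$
We have $S(D)^{-1}\Lambda(K)S(D)=\Lambda(DKD)$ and $\|F_j\|\,\|F_j^{-1}\|=O(1/h)$. Hence
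$$F_j^{-1}L_jF_j=\Lambda\big((1+x_j)\Pi_j\big)+O(Mh).$$
Put $\hat y_j=F_j^{-1}y(z_j)$ for $j\le d$, and $\hat y_{d+1}=S(D_1)^{-1}y(L)$. Then
$$\begin{aligned}\hat y_1&=\Lambda(W-\Pi)S(D_0)^{-1}U_e\,y(0)+O^*(\theta Y),\\ \hat y_{j+1}&=\big[\Lambda((1+x_j)\Pi_j)+O(Mh)\big]\hat y_j+O^*(\theta Y).\end{aligned} \tag{12}$$

Since $\beta_m/k_m=1+O(sM)$ and $\|\psi_x\|=1$, the radiation conditions read
$$y(0)=\big(e_1+\psi^0_x,\ i(e_1-\psi_x^0)\big)+O(sM),\qquad y(L)=(t,it)+O(sM), \tag{13}$$
where $\|t\|^2=p(x)$.

Products of consecutive matrices $\Lambda((1+x_j)\Pi_j)$ have norm at most 3, and $dMh$ is small. So (11)–(13) give $Y=O^*(1)+O^*(\theta Y)$. Choose $\Delta$ and then $s$ so small that the last term can be absorbed. Then $Y=O^*(1)$. Decreasing them further, we make all the errors $O^*(\theta Y)$, and the right side of (8), smaller than $h$.

*Step 6: output and exposure.* Put $\hat w=D_0^{-1}(e+\bar U_0\psi_x^0)$. By (13),
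$$S(D_0)^{-1}U_e\,y(0)=(\hat w,\ 2iD_0e-iD_0^2\hat w)+O(AsM).$$
By (12), up to errors $O(dMhA^2)$, every $\hat y_j$ has upper half $\hat w$, and
$$\big(\hat w,\ 2iD_0e-iD_0^2\hat w-(W+X)\hat w\big)=\hat y_{d+1}=(D_1^{-1}t,\ iD_1t).$$
So, up to errors of the same order, $t=D_1\hat w$ and $\hat w$ solves (5). Hence $\hat w=w+O(dMhA^4)$.

At $z_j$, the vector of modal coefficients of $u^p$ is $(I+\Pi_j/h)^{1/2}$ times the upper half of $\hat y_j$. Its derivative is $(I+\Pi_j/h)^{-1/2}$ times the lower half. By (1), this vector changes by $O(hA^2)$ across the layer. Together with (8), this gives
$$\int_{\Omega_j}|u|^2=\|\Pi_jw\|^2+O(dMhA^6).$$
Therefore $|p-p_{\rm net}|+|\tau-\tau_{\rm net}|=O(d^2MhA^6)$. This is at most $\varepsilon$ by the choice of $h$.

The stored energy is polynomial by (7) and $Y=O^*(1)$. The construction uses only explicit formulas and spectral decompositions. They are needed only to accuracy $\mathcal N^{-C}$, since such errors in the factorizations, the cell centres and the $\mu_\nu$ are absorbed in $O^*(\theta Y)$. So the running time is polynomial. ∎

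## V. Training

***Theorem 1***: Let $E\subset[-1,1]^d$, $f:E\to[0,1]$ and $T\ge0$. The following are equivalent.

(i) For every $\varepsilon>0$, some scatterer has $|p-f|\le\varepsilon$ and $\tau\le T+\varepsilon$ on $E$.

(ii) For every $\varepsilon>0$, some multiple-slit neuron has these properties.

(iii) There are positive semidefinite kernels $G_0,G_1,K_1,\dots,K_d$ on $E$ such that $G_1(x,x)=f(x)$ and
$$(G_0+G_1)(x,x')=1+i\sum_j(x'_j-x_j)K_j(x,x'),\qquad\sum_jK_j(x,x)\le T. \tag{14}$$

***Proof***: Clearly (ii) implies (i). Under (i), the Gram kernels of $\psi^0_x,\psi^1_x,v_{x,j}$ are uniformly bounded and satisfy (3). Any pointwise cluster point as $\varepsilon\to0$ satisfies (iii).

Assume (iii), and write the kernels as Gram kernels. On a finite set $E'\subset E$ the vectors span finite-dimensional spaces. The families (4) have equal Gram matrices, so a unitary maps one to the other. Lemma 2 then gives a network that approximates $f$ on $E'$.

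For this network $\Gamma\ge\eta I$. So $p_{\rm net}$ and $\tau_{\rm net}$ have Lipschitz constant $O(\eta^{-3})$, whatever $E'$ is. Also $f$ is uniformly continuous, because (3) gives $\|\psi_x-\psi_{x'}\|^2\le2T\|x-x'\|_\infty$. Take for $E'$ a sufficiently fine net of $E$, and apply Lemma 4. ∎

In particular, the set of attainable outputs is convex. For Boolean functions the least exposure is a familiar quantity. The general adversary bound $\mathrm{ADV}^\pm(f)$ is the minimum of $\max_x\sum_jZ_j(x,x)$ over positive semidefinite $Z_j$ such that $\sum_{j:\,x_j\ne x_j'}Z_j(x,x')=1$ whenever $f(x)\neq f(x')$ [8].

***Corollary 1***: For $f:\{\pm1\}^d\to\{0,1\}$, the least $T$ in Theorem 1 is $\frac12\mathrm{ADV}^\pm(f)$.

***Proof***: If $x_j\ne x_j'$, then $i(x_j-x'_j)=2e^{i\pi(x_j-x_j')/4}$. Put $Z_j=2e^{i\pi(x_j-x_j')/4}K_j$. This preserves positivity, and it turns the identity in (14) into
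$$1-G_0-G_1=\sum_{j:\,x_j\ne x_j'}Z_j.$$
If $f(x)\ne f(x')$, positivity forces $G_0(x,x')=G_1(x,x')=0$. This gives the lower bound.

Conversely, take optimal $Z_j$. Multiply each entrywise by the indicator of $x_j(-1)^{f(x)}=x'_j(-1)^{f(x')}$, which is a positive semidefinite kernel. The sum above now vanishes when $f(x)=f(x')$. So we may take for $G_b$ the indicator of $f(x)=f(x')=b$. ∎

The known values of the adversary bound give exposure 1 for the XOR of two inputs, $d/2$ for parity, and $\sqrt d/2$ for OR.

Given examples $(x^k,t^k)\in[-1,1]^d\times[0,1]$, $k=1,\dots,m$, we use the squared error, as in [1]:
$$\operatorname{err}(p)=\frac1m\sum_k\big(p(x^k)-t^k\big)^2 .$$

***Theorem 2***: There is a deterministic algorithm with the following property. It receives rational examples, $T\ge0$ and $0<\varepsilon\le1$. In time polynomial in the size of the data, $T$ and $1/\varepsilon$, it outputs a multiple-slit neuron, with geometry as in Lemma 4, such that:

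(i) $\operatorname{err}(p)\le\operatorname{err}(p')+\varepsilon$ for the output $p'$ of every scatterer whose exposure is at most $T$ at all the $x^k$;

(ii) $\tau(x^k)\le T+\varepsilon$ for all $k$;

(iii) $\tau\le C(T+1)/\varepsilon^2$ on the whole cube.

***Proof***: Minimize the convex function $\frac1m\sum_k(G_1(k,k)-t^k)^2$ over positive semidefinite $m\times m$ matrices satisfying (14) at the examples. By Lemma 1, the minimum is at most $\operatorname{err}(p')$ for every competitor.

Relax the constraints (14) by a tolerance $\delta_1$. The feasible set is bounded. It contains a ball of radius $\delta_1/\mathrm{poly}(m,d)$ near the solution $G_0\equiv1$, $G_1=K_j=0$. So the ellipsoid method [14] finds a feasible point within $\varepsilon/4$ of the minimum in polynomial time.

Factor these matrices into vectors, in spaces of total dimension $(d+2)m$. Let $\mathbf A,\mathbf B$ be the matrices whose columns are the vectors (4). Then $\|\mathbf A^*\mathbf A-\mathbf B^*\mathbf B\|\le m\delta_1$, so the square roots of these two matrices differ by at most $\sqrt{m\delta_1}$. The polar decompositions give a unitary $U$ with $\|U\mathbf A-\mathbf B\|\le\sqrt{m\delta_1}$.

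For an inverse-polynomial $\delta_1$, Lemma 2 applies with budget $T+\delta_1$ and accuracy $\varepsilon/10$. Apply Lemma 4 with the same accuracy. The outputs at the examples move by at most $\varepsilon/5$, so the error moves by at most $\varepsilon/2$. The exposure bounds are those of the two lemmas. ∎

## VI. Interferometer model

We next ask when one neuron can replace a network of neurons at polynomial cost. Put
$$\zeta_j=\frac{1+ix_j}{1-ix_j}.$$
An *interferometer* starts from a fixed unit vector in $\mathbf C^M$ and alternates fixed unitaries with *passes*. In a pass, each coordinate is either left alone or multiplied by one of the $\zeta_j$. The output $p_{\rm int}$ is the final squared norm of a fixed set of coordinates. The size is $M$ times the number of passes.

On $\{\pm1\}^d$ we have $\zeta_j=ix_j$. Interferometers of polynomial size are then quantum query algorithms with polynomially many queries and logarithmic memory. We call these polynomial-size *quantum branching programs* (compare [15]).

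***Lemma 5***: Suppose that the squared norm of the multiplied coordinates, summed over all passes, is at most $T/2$ on the cube. Then some multiple-slit neuron has $|p-p_{\rm int}|\le\varepsilon$ and $\tau\le T+\varepsilon$ on the cube. Its length, width, number of slits and stored energy are polynomial in $d$, $1/\varepsilon$ and the size of the interferometer.

***Proof***: We may assume that $T$ is at most twice the number of passes. Let $\sigma_{x,j}$ be the part of the state multiplied by $\zeta_j$ in a given pass. That pass changes the inner product of the states for $x$ and $x'$ by
$$\sum_j\frac{2i(x_j'-x_j)}{(1+ix_j)(1-ix_j')}\,\langle\sigma_{x,j},\sigma_{x',j}\rangle .$$
So (3) holds on the cube, with $\psi_x$ the final state and $v_{x,j}$ the direct sum over passes of $\sqrt2\,\sigma_{x,j}/(1-ix_j)$. Apply Lemmas 2 and 4. ∎

For the opposite direction we use the iteration of [9]. Take a scatterer with $\tau\le T$ on a set $E$. Put $\kappa_x=(I-iX)v_x/\sqrt2$, and let $\mathcal Z_x$ multiply the $j$-th summand by $\zeta_j$. By (4), there is a contraction $U$, independent of $x$, such that
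$$U(e\oplus\mathcal Z_x\kappa_x)=\psi_x\oplus\kappa_x,\qquad\|\kappa_x\|^2\le T\qquad(x\in E). \tag{15}$$
Start from $\kappa^{(0)}=0$, and define $\psi^{(k)}\oplus\kappa^{(k)}=U(e\oplus\mathcal Z_x\kappa^{(k-1)})$. Subtracting from (15) gives
$$\|\psi_x-\psi^{(k)}\|^2+\|\kappa_x-\kappa^{(k)}\|^2\le\|\kappa_x-\kappa^{(k-1)}\|^2,$$
so $\sum_k\|\psi_x-\psi^{(k)}\|^2\le T$. Therefore
$$p_N:=\frac1N\sum_{k=1}^N\|P_1\psi^{(k)}\|^2\quad\text{satisfies}\quad|\sqrt{p_N}-\sqrt p\,|\le\sqrt{T/N}. \tag{16}$$
If the equation in (15) holds only up to an error $\delta$, the same argument gives (16) with $\sqrt T$ replaced by $\sqrt T+N\delta$.

***Theorem 3***: Consider a sequence $f_d:\{\pm1\}^d\to\{0,1\}$, to be computed with error at most a constant smaller than $1/2$. The following are equivalent.

(i) It is computed by scatterers for which $L$, $R$, $\sup|n^2|$ and the stored energy on Boolean inputs are polynomial in $d$.

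(ii) It is computed by multiple-slit neurons with these bounds and polynomially many slits.

(iii) It is computed by interferometers of polynomial size.

***Proof***: Lemma 5 shows that (iii) implies (ii), which implies (i). Assume (i).

Multiply (1) by $\bar u_x$ and integrate over $0<z<L$. The barrier terms and the evanescent boundary terms have the favourable sign, so $\|\nabla u_x\|^2\le\sup|n^2|\,\|u_x\|^2+2$. Truncating the cosine series on this rectangle, we find that all the $u_x$ lie within $\delta$ of one space of dimension $\mathrm{poly}(d,1/\delta)$.

Restrict this space to each $\Omega_j$, and project $\kappa_x$ onto the sum of the restrictions. The projection commutes with $\mathcal Z_x$. The corresponding compression of $U$ satisfies (15) up to $\delta$.

Dilate the compression to a unitary $\hat U$ on a space of twice the dimension, with $\mathcal Z_x$ acting trivially on the new coordinates. The two vectors in (15) still have equal norms. So $\hat U$ satisfies (15) up to $\delta+(2\delta\sqrt{T+1})^{1/2}$, where $T$ is a polynomial bound for the exposure.

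Now take $N$ registers that each hold $e/\sqrt N$, and one common register that holds 0. In step $k$, apply $\mathcal Z_x$ to the common register, and then $\hat U$ to it and register $k$. This is an interferometer with output $p_N$. By (16), $N=O(T+1)$ and an inverse-polynomial $\delta$ suffice. ∎

By Barrington's theorem [16], the class in (iii) contains nonuniform $\mathrm{NC}^1$. So one neuron replaces any Boolean threshold network of constant depth and polynomial size. The output of an interferometer comes from an iterated matrix product, so the class lies in nonuniform $\mathrm{NC}^2$. Hence networks of unrestricted depth cannot all be replaced in this way, unless every polynomial-size circuit family has an equivalent in that class. See [17] for these facts about circuits.

## VII. Generalization

A class of functions *$\gamma$-shatters* a finite set if one can assign a threshold to each point so that every pattern of signs is realized with margin $\gamma$. The largest size of such a set is the fat-shattering dimension $\operatorname{fat}_\gamma$.

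Let $\mathcal F_T$ be the class of outputs of scatterers with $\tau\le T$ on the whole cube. Let $\mathcal F_T^{\rm slit}$ be the subclass given by multiple-slit neurons.

***Theorem 4***: Let $T\ge1$, $0<\gamma\le1/10$ and $N=\lceil T/\gamma^2\rceil$. For every $d$, and with an absolute constant $c>0$,
$$\binom{N+d}{d}^{c}\le\operatorname{fat}_\gamma\mathcal F^{\rm slit}_T\le\operatorname{fat}_\gamma\mathcal F_T\le\binom{N+d}{d}^{18}.$$

***Proof***: Write $D(N)=\binom{N+d}d$ for the number of monomials of degree at most $N$. Factoring monomials gives $D(kN)\le D(N)^k$.

*Upper bound.* The vector $\psi^{(k)}$ is a polynomial in $\zeta_1,\dots,\zeta_d$ of degree less than $k$. So $p_N$ lies in a real linear space $\mathcal P_N$ of dimension at most $D(N)^2$, which does not depend on the scatterer. By (16), $|p-p_{9N}|<\gamma$. Hence $\mathcal P_{9N}$ realizes every sign pattern on a $\gamma$-shattered set. The size of such a set is at most $\dim\mathcal P_{9N}\le D(N)^{18}$.

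*Lower bound.* Put $q=\lfloor T/(32\gamma^2)\rfloor\ge N/48$. We first choose a set $E$ of inputs and a set of monomials of degree at most $q$, so that the vectors of their values at different points of $E$ are orthogonal.

- If $q\ge d$, put $k=\lfloor q/d\rfloor$. Take all monomials of degree at most $k$ in each variable. Let each $\zeta_j$ range over $-ie^{2\pi il/(k+1)}$, for integers $0\le l\le(k+1)/2$.
- If $q<d$, let $k$ be the largest power of 2 with $k-1\le d/q$. Choose $q$ disjoint blocks of $k-1$ inputs, and fix the other inputs. Take the monomials with at most one factor from each block. Let each block range over the rows of a Hadamard matrix of order $k$ with its all-ones column removed, as in [18].

With $a=\min(q,d)$ and $b=\max(q,d)$, both cases give
$$|E|\ge\max\Big(2,\frac b{2a}\Big)^a\ge\Big(\frac{2eb}{a}\Big)^{a/5}\ge D(q)^{1/5}\ge D(N)^{1/240}.$$

Let $\mathcal V_x$ be the diagonal matrix of the chosen monomials. It is implemented by $q$ passes. Let $\sigma$ be the uniform unit vector. The vectors $\mathcal V_x\sigma$, $x\in E$, are orthonormal, and so are their conjugates $\mathcal V_x^*\sigma$. Hence, for any choice of signs on $E$, there is a unitary $U$ with $\mathcal V_xU\mathcal V_x\sigma=\pm\sigma$.

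Send the amplitude $2\gamma$ through this arm. Let it interfere with the remaining amplitude on a balanced beam splitter. The output on $E$ is
$$\tfrac12\pm2\gamma\sqrt{1-4\gamma^2},$$
which has margin greater than $1.9\gamma$. The sum in Lemma 5 is at most $2q\cdot4\gamma^2\le T/4$. That lemma provides the required neurons. ∎

***Corollary 2***: Let $T\ge1$ and $0<\varepsilon\le1/100$. Let the examples be drawn independently from any distribution on $[-1,1]^d\times[0,1]$. From $D(\lceil T/\varepsilon^4\rceil)^C$ examples, the algorithm of Theorem 2, run with accuracy $\varepsilon/4$, produces a neuron whose expected test error exceeds the infimum over $\mathcal F_T$ by at most $\varepsilon$. Every method with this guarantee needs at least $\frac12D(\lceil T\rceil)^c$ examples.

***Proof***: The trained neuron and all competitors lie in $\mathcal F_{T'}$, where $T'=CT/\varepsilon^2$. By (16), each is within $\varepsilon/100$ of a function from $\mathcal P_{N'}$ clipped to $[0,1]$, where $N'=O(T/\varepsilon^4)$. The clipped class has pseudo-dimension at most $D(N')^2$.

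For a class of $[0,1]$-valued functions of pseudo-dimension $k$, a sample of size $Ck\varepsilon^{-2}\log(1/\varepsilon)$ brings all empirical squared errors within $\varepsilon/10$ of their means, with probability at least $1-\varepsilon/10$ [19]. With Theorem 2(i), this proves the first claim.

For the second, take the uniform distribution on the set $E$ above, with $\gamma=1/10$. Use the displayed outputs, with random signs, as labels. The infimum of the error over $\mathcal F_T$ is zero. A method that has seen at most half of $E$ has expected error at least $0.19^2/2>1/100$. ∎

So, at a fixed accuracy, the training time is polynomial in the number of examples that any method needs.

**Conclusion**

Once the size of the device is left free, training a multiple-slit neuron under an exposure budget is a convex problem. Slitted barriers approach the optimum over all lossless scatterers, and the geometry can be computed in polynomial time. The same budget controls generalization, which gives a precise form to the numerical observation in [1].

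The polynomials in Lemma 4 have high degree, so the construction is not a practical design. Only the exposure is optimized, and the total stored energy is merely polynomial. We have not treated absorption, three-dimensional vector fields, or devices whose length and layer thickness are prescribed.
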